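# ASYMPTOTIC NORMALITY OF THE HUBERIZED LASSO IN EVERY DIRECTION AND EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The limit law of the Huberized LASSO is known when the number of predictors is fixed. High-dimensional normality results for it require sparsity, or else add a strongly convex penalty and leave out an unspecified set of coordinates. We prove that the studentized, bias-corrected Huberized LASSO is asymptotically normal for every linear contrast, with Kolmogorov error $O((\log n/n)^{1/6})$, provided its observed residual degrees of freedom are a positive fraction of the sample size. The bound is uniform in the dimension, the coefficient vector, the penalty level and the covariance of the predictors. The design has to be Gaussian only in the direction of the contrast, and the errors need neither moments nor symmetry. The proof rests on an exact change of variables, which also gives finite-sample confidence intervals from a single fit and a consistent model selection rule.

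***Index Terms***— Huberized LASSO, high-dimensional regression, asymptotic normality, degrees of freedom, model selection consistency.

## 1. INTRODUCTION

This paper concerns inference on $\beta\in\mathbb R^p$ in the linear model
$$y=X\beta+e,\tag{1}$$
where $X$ is an $n\times p$ matrix with rows $x_i^T$ and the errors may be heavy-tailed. For $\delta\in(0,\infty]$ put $\psi(x)=\max(-\delta,\min(x,\delta))$ and $H(x)=\int_0^x\psi$. The Huberized LASSO is
$$\hat\beta\in\arg\min_{u\in\mathbb R^p}\ \sum_{i=1}^n2H(y_i-x_i^Tu)+\lambda_n\|u\|_1,\tag{2}$$
with $\lambda_n\ge0$ non-random. If there are several minimizers, we take the one of least Euclidean norm. The choice $\delta=\infty$ gives the ordinary LASSO.

Chen, Wang and McKeown [1, Theorem 2.1] extended the limit theorem of Knight and Fu [2] to (2). Suppose that $p$ is fixed, $X^TX/n\to\Sigma\succ0$, $\lambda_n/\sqrt n\to\lambda_0$, and the errors are i.i.d. and symmetric with finite variance and a continuous density. Their theorem states that $\sqrt n(\hat\beta-\beta)$ converges in law to the minimizer of
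$$V(u)=P(|e_1|\le\delta)\,u^T\Sigma u+2u^TW+\lambda_0\Big(\sum_{\beta_j\ne0}u_j\,\mathrm{sgn}\,\beta_j+\sum_{\beta_j=0}|u_j|\Big),\tag{3}$$
where $W\sim N(0,E\psi^2(e_1)\,\Sigma)$.

Later work lets $p$ grow. Bias-corrected estimators are asymptotically normal under sparsity conditions that make $\hat\beta$ consistent [3, 4, 5]. Without consistency, the closest results assume $p=O(n)$ and Gaussian rows.

- Bellec, Shen and Zhang [6] treat robust losses with a strongly convex penalty, which excludes (2). They assume bounded risk and a well-conditioned covariance, and prove normality outside an unspecified exceptional set of coordinates.
- For the squared loss, Bellec and Zhang [7] prove normality for most contrasts. They identify an additional variance term, and their limit theorems for regression apply when it is negligible.
- For the LASSO, Celentano, Montanari and Wei [8] prove normality on average over the coordinates, and note that this does not settle any fixed coordinate.

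Louart [9] recently covered general contrasts and non-Gaussian designs with $p=O(n)$, for a smooth, strongly convex loss and a quadratic penalty.

Here we prove normality for (2) itself, for every contrast and with no restriction on $p$. This includes the contrasts for which the additional variance term is of leading order, a case that to our knowledge is new even for the ordinary LASSO. The numerator of our statistic is that of [6], and its denominator is the Huber analogue of the variance estimate in [7]. Conditioning on all but one Gaussian direction and normalizing the score vector are also taken from [6, 7]. We replace their Stein formulas by a finite change of variables of Ramer type [10, 11], which turns out to be injective and to have an explicit Jacobian.

Section 2 states the results, Section 3 gives two examples, and Section 4 discusses limitations. All proofs are in Section 5.

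We use the following notation. The Euclidean and operator norms are written $\|\cdot\|$, and $N$ is a standard normal variable with distribution function $\Phi$. Put
$$v=\psi(y-X\hat\beta),\qquad\rho=\|v\|,\qquad S=\mathrm{supp}(\hat\beta),\qquad I=\{i:|y_i-x_i^T\hat\beta|<\delta\},$$
with $\psi$ acting componentwise. The residual degrees of freedom are
$$\tau=|I|-\mathrm{rank}(X_{I,S}).$$
When $X_{I,S}$ has full column rank, this is the number of inliers minus the number of selected predictors, as in [12]. For $\kappa\in(0,1]$, let $\mathcal G_\kappa$ be the observable event $\{\tau\ge\kappa n,\ \rho>0\}$.

## 2. LIMITING BEHAVIOR IN ARBITRARY DIMENSION

### 2.1. Asymptotic normality

Fix a non-zero $a\in\mathbb R^p$. The parameter of interest is $a^T\beta$. We use two conditions.

1. (Design matrix assumption) $X=X_0+za^T$, where $z\sim N(0,I_n)$ is independent of $(X_0,e)$.
2. (Error or dimension assumption) At least one of the following holds:
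   - (a) $\delta<\infty$, and the $e_i$ are i.i.d. with a density $f$ and independent of $(X_0,z)$;
   - (b) $p\le\gamma n$ for a constant $\gamma$.

**Remark 1.** If the rows of $X$ are i.i.d. $N(0,\Sigma)$ with $\Sigma\succ0$ and independent of $e$, assumption 1 holds for every $a$ scaled so that $a^T\Sigma^{-1}a=1$, with $z=X\Sigma^{-1}a$. The assumption also covers a single Gaussian predictor added to an arbitrary design, which may be deterministic or collinear. Under 2(a), $p$ is unrestricted. Under 2(b), the error vector is unrestricted.

Let $t=a^T(\hat\beta-\beta)$ and define
$$T=\frac{\tau t+z^Tv}{\sqrt{\rho^2+\tau t^2}},\tag{4}$$
with $T=0$ if $\rho=0$. When $z$ is known, the only unknown in $T$ is $a^T\beta$.

**Theorem 2.1.** *Under assumptions 1 and 2, for all $n\ge2$, $p$, $\beta$, $\lambda_n$, $a$ and every interval $B\subset\mathbb R$,*
$$P(\{T\in B\}\cap\mathcal G_\kappa)\le P(N\in B)+C\Big(\frac{\log n}{n}\Big)^{1/6}.\tag{5}$$
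*The constant $C$ depends only on $(\kappa,\delta,f)$ under 2(a), and only on $(\kappa,\gamma)$ under 2(b). In particular,*
$$\sup_x|P(T\le x)-\Phi(x)|\le C\Big(\frac{\log n}{n}\Big)^{1/6}+P(\mathcal G_\kappa^c).\tag{6}$$

For the ordinary LASSO with $p\le(1-\kappa)n$, the inequality $\tau\ge\kappa n$ always holds. For the Huber loss we have the following sufficient conditions.

**Proposition 2.2.** *Let the rows of $X$ be i.i.d. $N(0,\Sigma)$ with $\Sigma\succ0$, $\|\Sigma\|\le1$ and $\beta^T\Sigma\beta\le m^2$. Let $\delta<\infty$, and let the errors be i.i.d. with density $f$, independent of $X$, with $P(|e_1|<\delta)>0$. There are $\kappa,K,c,C>0$, depending only on $(\delta,f,m)$, such that $P(\mathcal G_\kappa^c)\le C\exp(-cn)$ whenever*
$$p\le n/K\qquad\text{or}\qquad\lambda_n^2\ge Kn\log(3+p/n).$$

No sparsity and no lower bound on the eigenvalues of $\Sigma$ are needed. Combining the two results gives a version of (3) in any dimension. With $h=\hat\beta-\beta$, put
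$$W_n=-\frac{X^Tv+\tau\Sigma h}{\sqrt n},\qquad\Gamma_n=\frac{\rho^2\Sigma+\tau\,\Sigma hh^T\Sigma}{n}.$$

**Corollary 2.3.** *Assume the conditions of Proposition 2.2, including one of its two displayed alternatives. Whenever $\tau>0$, the vector $\sqrt n(\hat\beta-\beta)$ is the unique minimizer of*
$$V_n(u)=\frac\tau n\,u^T\Sigma u+2u^TW_n+\lambda_n\big(\|\beta+u/\sqrt n\|_1-\|\beta\|_1\big).$$
*Moreover, with $C$ depending only on $(\delta,f,m)$,*
$$\sup_{b\ne0}\ \sup_x\Big|P\big(b^TW_n\le x\sqrt{b^T\Gamma_nb}\big)-\Phi(x)\Big|\le C\Big(\frac{\log n}{n}\Big)^{1/6}.$$

**Remark 2.** If $p$ and $\Sigma$ are fixed and $\hat\beta$ is consistent, then $\tau/n\to P(|e_1|\le\delta)$ and $\Gamma_n\to E\psi^2(e_1)\Sigma$ in probability. The Cramér–Wold device then gives $W_n\Rightarrow W$, and (3) is recovered for Gaussian designs.

### 2.2. Finite-sample bounds and model selection consistency

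Model selection requires control of all $p$ coordinates at once, and hence tail bounds. These hold without assumption 2. When $\rho>0$, put
$$r=t/\rho,\qquad\zeta=z^Tv/\rho.$$
For $q>0$, $\tau\ge2$ and $\rho>0$, define
$$\mu_q(x)=\max_{k\in\{\tau-1,\tau\}}\frac{\exp(qx/k)-1}{q},\qquad\mathcal I_q=\big[a^T\hat\beta-\rho\,\mu_q(q-\zeta),\ a^T\hat\beta+\rho\,\mu_q(q+\zeta)\big].$$
If $\tau<2$ or $\rho=0$, set $\mathcal I_q=\mathbb R$.

**Theorem 2.4.** *Under assumption 1 alone, for all $n,p,\beta,\lambda_n,\delta$ and every real $s$,*
$$E\Big[\exp(-s\zeta-s^2/2)\min_{k\in\{\tau-1,\tau\}}(1-sr)^k;\ \rho>0,\ sr<1\Big]\le1.\tag{7}$$
*Consequently $P(a^T\beta\notin\mathcal I_q)\le2\exp(-q^2/2)$.*

Exact tests for one coefficient can be obtained by conditional randomization [13] or by leaving a column out [8]. The interval $\mathcal I_q$ is conservative, but it is explicit, and one fit serves all contrasts.

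Now let the rows of $X$ be i.i.d. $N(0,\Sigma)$ with $\Sigma\succ0$, independent of an arbitrary error vector. Put $\sigma_j^2=(\Sigma^{-1})_{jj}$ and $q^2=2\log(2p/\alpha)$, where $\alpha\in(0,1)$. For each $j$, compute $\mathcal I_q$ with $a$ equal to the $j$th basis vector divided by $\sigma_j$. Let $\hat S$ be the set of $j$ whose interval excludes $0$.

**Corollary 2.5.** *We have $P(\hat S\subset\mathrm{supp}\,\beta)\ge1-\alpha$. Suppose further that $\delta<\infty$, $n\ge\max(q^2,2/\kappa)$, and $|\beta_j|>C_\kappa\delta\sigma_jq/\sqrt n$ for all $j\in\mathrm{supp}\,\beta$, where $C_\kappa$ depends only on $\kappa$. Then*
$$P(\hat S\ne\mathrm{supp}\,\beta)\le2\alpha+P(\mathcal G_\kappa^c).$$

## 3. NUMERIC EXAMPLES

The values below are evaluated from formulas, not simulated.

1. *The term $\tau t^2$ cannot be dropped.* Take $p=1$, $X=z$, standard normal errors and $\lambda_n=n^2$, so that $\hat\beta=0$ with probability tending to one. Theorem 2.1 gives $T\Rightarrow N$. By the law of large numbers, the statistic $(\tau t+z^Tv)/\rho$, which has the form used in [6], therefore has a centered normal limit with variance
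$$1+\beta^2P(|y_1|<\delta)/E\psi^2(y_1).$$
Table 1 shows the effect on coverage.

2. *The cost of finite-sample validity.* If $\tau\to\infty$ and $\zeta^2=o(\tau)$, the length of $\mathcal I_q$ is $(2+o(1))\rho q/\tau$ for fixed $q$. At level 95%, Theorem 2.4 uses $q=\sqrt{2\log40}\approx2.72$ in place of $1.96$, so the interval is about 39% longer.

**Table 1.** Limiting variance, and limiting coverage at nominal level 0.95, in the first example.

| Statistic | Variance, $\beta=1$ | Coverage, $\beta=1$ | Variance, $\beta=3$ | Coverage, $\beta=3$ |
|---|---|---|---|---|
| Without $\tau t^2$, $\delta=\infty$ | 1.50 | 0.89 | 1.90 | 0.84 |
| Without $\tau t^2$, $\delta=1$ | 1.81 | 0.85 | 3.68 | 0.69 |
| $T$, either $\delta$ | 1 | 0.95 | 1 | 0.95 |

## 4. CONCLUSIONS AND DISCUSSIONS

The Gaussian description of the Huberized LASSO in [1] persists in every dimension, one contrast at a time, once the curvature and the covariance in (3) are replaced by $(\tau/n)\Sigma$ and $\Gamma_n$. There are no exceptional contrasts.

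Three limitations remain. The design must be Gaussian in the tested direction, so the fully deterministic designs of [1] are not covered. As in [6, 7, 8], computing the intervals requires $z$, for instance through a known $\Sigma$. Finally, we do not claim that the exponent $1/6$ is optimal.

## 5. PROOFS

We write $P_z$ and $E_z$ for integration over $z$ with $(X_0,e)$ fixed, and put $\lambda=\lambda_n/2$. Since $H$ is convex and $\psi$ is 1-Lipschitz,
$$\tfrac12(\psi(x')-\psi(x))^2\le H(x')-H(x)-\psi(x)(x'-x)\le\tfrac12(x'-x)^2.\tag{8}$$

### 5.1. The change of variables

For a non-empty closed interval $J$, *problem $J$* is to minimize
$$F_z(h)=\sum_iH\big(e_i-(X_0h)_i-z_ia^Th\big)+\lambda\|\beta+h\|_1\qquad\text{subject to }a^Th\in J.$$
A minimizer exists. For $\lambda=0$, this is because the loss is coercive in $Xh$ and linear images of polyhedra are closed. Choose the minimizer $h$ with least $\|\beta+h\|$, and define $t,v,\rho,r,\zeta,I,S$ from $\hat\beta=\beta+h$ as before. The optimality condition is $X^Tv\in\partial g(h)$, where $g$ is the penalty plus the convex indicator of the constraint.

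Let $\mathcal E$ be the space of vectors supported on $S$, intersected with $a^\perp$ if $t$ is an endpoint of $J$. Let $Q$ be the orthogonal projection onto
$$\{w\in\mathbb R^n:\ \mathrm{supp}\,w\subset I,\ w\perp X\mathcal E\}.$$
Put $\tau=\mathrm{rank}\,Q$. When $\rho>0$, put
$$\omega=v/\rho,\qquad\Xi=\zeta+\tau r,\qquad T=\Xi/\sqrt{1+\tau r^2},$$
and otherwise put $T=0$. For $J=\mathbb R$ this agrees with Section 2. If the unconstrained $t$ lies in the interior of $J$, all these quantities coincide for problems $J$ and $\mathbb R$.

The solution is a semialgebraic function of $z$, of $e$, and of $x$ when $J=\{x\}$. We use three standard facts [14]. A semialgebraic map is smooth off a closed semialgebraic set of lower dimension. If it takes finitely many values, it is locally constant off such a set. It does not increase the dimension of semialgebraic sets.

**Lemma 5.1.** *Fix $J$ and $X_0$.*

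*(i) The solutions at $(z,e)$ and $(z',e')$ satisfy*
$$\|v-v'\|^2\le(z-z')^T(tv'-t'v)+(e-e')^T(v-v').\tag{9}$$
*In particular, if $e=e'$ and $\|z-z'\|\le d$, then*
$$\|v-v'\|\le d|t|+(d\rho|t-t'|)^{1/2}.\tag{10}$$

*(ii) For fixed $e$ and all $z$ outside a lower-dimensional semialgebraic set, $dv=-tQ\,dz$ for every $dz\perp v$. For fixed $z$ and almost every $e$, $dv=Q\,de$.*

*Proof.* (i) Add the two inequalities
$$(v-v')^T(e-Xh-e'+X'h')\ge\|v-v'\|^2,\qquad(X^Tv-X'^Tv')^T(h-h')\ge0,$$
and use $X-X'=(z-z')a^T$. This gives (9). Writing $tv'-t'v=t(v'-v)+(t-t')v$ and solving the resulting quadratic inequality gives (10).

(ii) Work on a neighborhood where $h$ is smooth and where $I$, $\mathcal E$, the signs of $\beta+h$ and the property that $t$ is an endpoint are constant. Then $dh\in\mathcal E$. For $b\in\mathcal E$, optimality gives $b^TX^Tv=\lambda b^T\mathrm{sgn}(\beta+h)$, which is constant. Hence
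$$b^TX^Tdv+(a^Tb)\,v^Tdz=0.$$
So $dv\perp X\mathcal E$ if $dz\perp v$. Also $dv=\Pi_I(de-t\,dz-X\,dh)$, where $\Pi_I$ is the coordinate projection on $I$. Therefore $dv=Q\,dv=Q(de-t\,dz)$. ∎

For $\rho>0$ and $s\in\mathbb C$, put $P_\omega=I_n-\omega\omega^T$ and
$$\Lambda_s=\exp(-s\zeta-s^2/2)\det(I_n-srP_\omega QP_\omega).$$
The non-zero eigenvalues of $P_\omega QP_\omega$ are those of $Q-(Q\omega)(Q\omega)^T$. Thus, for $sr\ne1$,
$$\det(I_n-srP_\omega QP_\omega)=(1-sr)^{\tau-1}(1-sr\chi),\qquad\chi=1-\|Q\omega\|^2\in[0,1].\tag{11}$$

**Lemma 5.2.** *Fix $J$ and a real $s$. The map $\phi_s(z)=z+s\omega(z)$ is injective on $O_s=\{\rho>0,\ sr<1\}$, and $E_z[\Lambda_s;B]=P_z(\phi_s(B))$ for every Borel set $B\subset O_s$.*

*Proof.* Suppose $z,z'\in O_s$ and $z-z'=-s(\omega-\omega')$. With $c=\omega^T\omega'$, inequality (9) reads
$$(\rho-\rho')^2+2\rho\rho'(1-c)\le s(r+r')\rho\rho'(1-c).$$
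Since $s(r+r')<2$, this forces $c=1$, and so $z=z'$.

The derivative of $\omega$ has range in $\omega^\perp$. By Lemma 5.1(ii), it equals $-rP_\omega Q$ on $\omega^\perp$. The derivative of $\phi_s$ is therefore block triangular for the decomposition $\omega^\perp\oplus\mathbb R\omega$. Its determinant is (11), which is positive on $O_s$. The ratio of the Gaussian densities at $\phi_s(z)$ and $z$ is $\exp(-s\zeta-s^2/2)$. The claim follows from the change of variables formula, because the exceptional set and its image both have dimension less than $n$. ∎

*Proof of Theorem 2.4.* Lemma 5.2 with $J=\mathbb R$ and $B=O_s$, together with (11), gives (7). Take $s=q$ and apply Markov's inequality. Outside an event of probability $\exp(-q^2/2)$, if $\rho>0$ and $\tau\ge2$, then either $qr\ge1$ or $(1-qr)^k\le\exp(q\zeta+q^2)$ for some $k\in\{\tau-1,\tau\}$. In both cases $-r\le\mu_q(q+\zeta)$. The choice $s=-q$ gives $r\le\mu_q(q-\zeta)$ in the same way. Finally, $a^T\beta=a^T\hat\beta-\rho r$. ∎

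*Proof of Corollary 2.5.* By a union bound, all $p$ intervals cover with probability at least $1-\alpha$. This gives the first claim. With probability at least $1-\alpha$, all $p$ vectors $z$ have norm at most $\sqrt n+q$, and then $|q\pm\zeta|\le3\sqrt n$. On $\mathcal G_\kappa$, Taylor's formula gives $\mu_q(x)\le x/\tau+Cq/n$ for $|x|\le3\sqrt n$, with $C$ depending only on $\kappa$. Since $\rho\le\delta\sqrt n$, each interval has length at most $C_\kappa\delta q/\sqrt n$. For $j\in\mathrm{supp}\,\beta$, it cannot contain both $0$ and $\beta_j/\sigma_j$. ∎

We record two more consequences of Lemma 5.2. If $|r|\le R'/\sqrt n\le1/2$, then (11) gives $\log\Lambda_{\pm1}=\mp\Xi+O(1)$. Hence, for every $J$ and $n\ge4R'^2$,
$$E_z\big[\exp|\Xi|;\ \rho>0,\ |r|\le R'/\sqrt n\big]\le C(R').\tag{12}$$
Next, suppose $\tau\ge\kappa n\ge2$, $\rho>0$, $\|z\|\le2\sqrt n$ and $|r|>R/\sqrt n$. For $s=-\sqrt n\,\mathrm{sgn}\,r$ we have $\Lambda_s\ge\exp(-5n/2)(1+R)^{\kappa n/2}$. Fix $R=R(\kappa)\ge1$ so that this is at least $\exp(n)$. Markov's inequality for $s=\pm\sqrt n$ gives
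$$P_z\big(\mathcal G_\kappa,\ \|z\|\le2\sqrt n,\ |r|>R/\sqrt n\big)\le2\exp(-n).\tag{13}$$

In Sections 5.2–5.4, constants depend only on the parameters named in Theorem 2.1. We take $n$ larger than such a constant, since smaller $n$ are covered by enlarging $C$. Put $L=\sqrt{\log n}$.

### 5.2. Normality when $\tau r^2$ is concentrated

If $P_z(A_1)\ge n^{-3}$ and $D(z)=\mathrm{dist}(z,A_1)$, the Gaussian isoperimetric inequality [15] gives
$$P_z(D\ge\sqrt6L+x)\le\exp(-x^2/2),\qquad x\ge0.\tag{14}$$

**Lemma 5.3.** *Let $J$ be bounded, and let $A_1\subset\{\|z\|\le2\sqrt n\}$ satisfy $P_z(A_1)\ge n^{-3}$. Put $\Omega=\{D\le c_0\sqrt n\}$, where $0<c_0\le1$, and $Y=L+D+|\Xi|$. Suppose there are numbers $\nu\in[0,C_0]$ and $|b|\le C_0/\sqrt n$ such that, on $\Omega$, problem $J$ satisfies*
$$\rho>0,\qquad|r|\le\frac{C_0}{\sqrt n},\qquad|\tau r^2-\nu|\le\frac{C_0Y}{\sqrt n},\qquad|\tau r^3-b|\le\frac{C_0Y}{n}.\tag{15}$$
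*Then $\sup_x|P_z(T\le x)-\Phi(x)|\le C(\log n/n)^{1/6}$, where $C$ depends only on $c_0$ and $C_0$.*

*Proof.* The function $Z(s)=E_z[\Lambda_s;\Omega]$ is entire. Let $0<\varepsilon\le\min(c_0/2,1/(2C_0))$.

*Real $s$.* Let $|s|\le\varepsilon\sqrt n$, so that $\Omega\subset O_s$. Since $J$ is bounded, (10) shows that $v$ is continuous. If $D(z')\le c_0\sqrt n/2$, the closed ball of radius $|s|$ about $z'$ lies in $\Omega$, and $z\mapsto z'-s\omega(z)$ maps it continuously into itself. Brouwer's theorem gives $z'\in\phi_s(\Omega)$. By Lemma 5.2 and (14),
$$|Z(s)-1|\le\exp(-c_0^2n/32).$$

*Imaginary $s$.* On $\Omega$ we have $|\zeta|\le3\sqrt n$. Hence $|Z(s)-1|\le2\exp((4+C_0)\varepsilon n)$ for all complex $|s|\le\varepsilon\sqrt n$. Apply the maximum principle to the subharmonic function $\log|Z-1|$ on the upper and lower half-discs. At $iu$ with $|u|\le\varepsilon\sqrt n/2$, the diameter has harmonic measure at least $1-\frac4\pi\arctan\frac12>\frac13$. Thus
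$$|Z(iu)-1|\le2\exp\big((4+C_0)\varepsilon n-c_0^2n/96\big).$$
Fix $\varepsilon$ so small that the right side is at most $2\exp(-cn)$.

*Characteristic function.* For real $|u|\le n^{1/6}$, expand the logarithm of (11) on $\Omega$:
$$\log\Lambda_{iu}=-iu\Xi+\tfrac12u^2(1+\tau r^2)+\tfrac i3u^3\tau r^3+O\big(|u|/\sqrt n+u^4/n\big).$$
By (15), this equals $-iu\Xi+\frac12u^2(1+\nu)+\frac i3u^3b+\Delta_u$, where $|\Delta_u|\le C(|u|+u^2Y)/\sqrt n$. By (12) and (14),
$$P_z(\Omega,\ Y\ge4L+x)\le C\exp(-x/2).\tag{16}$$
Since $u^2/\sqrt n\le n^{-1/6}$, it follows that $E_z[|\exp(\Delta_u)-1|;\Omega]\le C(|u|+u^2L)/\sqrt n$. Now
$$E_z[\exp(-iu\Xi+\Delta_u);\Omega]=Z(iu)\exp\big(-\tfrac12u^2(1+\nu)-\tfrac i3u^3b\big).$$
Let $\bar\Xi$ equal $\Xi$ on $\Omega$ and $0$ elsewhere. We obtain
$$\big|E_z\exp(-iu\bar\Xi)-\exp(-\tfrac12u^2(1+\nu))\big|\le C\frac{|u|+u^2L}{\sqrt n}+C\exp(-cn).$$
The left side is also at most $C|u|$ by (12), and we use that bound for $|u|\le1/n$.

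Esseen's smoothing inequality [16], with cutoff $U=(n/\log n)^{1/6}$, now bounds the Kolmogorov distance between $\bar\Xi/\sqrt{1+\nu}$ and $N$ by
$$C\big(U^2L/\sqrt n+1/U\big)\le C(\log n/n)^{1/6}.$$
By (14)–(16), $|T-\bar\Xi/\sqrt{1+\nu}|\le C(\log n)^2/\sqrt n$ with probability at least $1-C/n$. The lemma follows. ∎

### 5.3. Curvature of the profile

To apply Lemma 5.3 we must show that $t$ fluctuates little. It minimizes the convex function
$$M(x)=\min\{F_z(h):a^Th=x\}.$$
In this subsection a subscript $x$ refers to problem $\{x\}$, and symbols without a subscript refer to problem $\mathbb R$.

Since $X\mathcal E_x=X_0\mathcal E_x$, the projection $Q_x$ is determined by $(X_0,I_x,S_x)$. If $a_{S_x}\ne0$, let $b_x=a_{S_x}/\|a_{S_x}\|^2$, extended by zeros.

For all but finitely many $x$, the function $M$ is twice differentiable, $h_x$ is differentiable, and $I_x,S_x$ are locally constant. At such a point $a^T\dot h_x=1$ and $\dot h_x$ is supported on $S_x$. Hence $a_{S_x}\ne0$ and $\dot h_x-b_x\in\mathcal E_x$. From $\dot v_x=-\Pi_{I_x}X\dot h_x$ we get $Q_x\dot v_x=-Q_x(z+X_0b_x)$. Applying (8) at the midpoint of $h_{x+\epsilon}$ and $h_{x-\epsilon}$ gives
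$$M(x+\epsilon)+M(x-\epsilon)-2M(x)\ge\tfrac14\|v_{x+\epsilon}-v_{x-\epsilon}\|^2.$$
Therefore
$$M''(x)\ge\|\dot v_x\|^2\ge\|Q_x(z+X_0b_x)\|^2.\tag{17}$$

Call $x$ *flat* if $\tau_x\ge\kappa n/4$, $a_{S_x}\ne0$ and $\|Q_x(z+X_0b_x)\|^2<c_1n$.

**Lemma 5.4.** *The constant $c_1\in(0,1]$ can be chosen so that the following holds. Under 2(b), $P(\text{some }x\text{ is flat})\le\exp(-n)$. Under 2(a), $P(x\text{ is flat})\le2\exp(-cn)$ for each $|x|\le2R\delta$.*

*Proof.* A $k$-dimensional ball of radius $\sqrt{c_1n}$ has volume at most $(6\pi c_1n/k)^{k/2}$.

Under 2(b) there are at most $2^{(1+\gamma)n}$ pairs $(I_x,S_x)$. Condition on $X_0$ and fix a pair whose projection has rank at least $\kappa n/4$. Bounding the Gaussian density by its maximum shows that the flatness inequality has probability at most $(12c_1/\kappa)^{\kappa n/8}$ for small $c_1$. A union bound finishes this case.

Under 2(a) we use an elementary form of the small-ball bound in [17]. Put $w=e-xz$, and let $f_x$ be the density of $w_i$. Then $Q_x$ and $b_x$ are functions of $(X_0,w)$. Given $(X_0,w)$, the $z_i$ are independent with densities
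$$\Phi'(z_i)\,\vartheta_i,\qquad\vartheta_i=f(w_i+xz_i)/f_x(w_i).$$
For all $B_1,\eta>0$,
$$P(\vartheta_1>B_1/\eta)\le P(f(e_1)>B_1)+P(|w_1|>B_1)+2B_1\eta.$$
So there is a constant $B_2$ with $P(\vartheta_1>B_2)\le\kappa/16$ for all $|x|\le2R\delta$. By Hoeffding's inequality, outside an event of probability $\exp(-cn)$, at most $\kappa n/8$ indices have $\vartheta_i>B_2$.

Condition on $(X_0,w)$ with $\tau_x\ge\kappa n/4$, and fix a set $\mathcal N$ omitting at most $\kappa n/8$ indices. The positive semidefinite matrix $(Q_x)_{\mathcal N\mathcal N}$ has eigenvalue $1$ with multiplicity at least $k=\lceil\kappa n/8\rceil$. Its $k\times k$ principal minors therefore sum to at least $1$. Hence some $\mathcal N'\subset\mathcal N$ of size $k$ has $\det(Q_x)_{\mathcal N'\mathcal N'}\ge2^{-n}$.

This minor is the Gram determinant of the columns of $Q_x$ indexed by $\mathcal N'$. With the other coordinates of $z$ fixed, the values of $z_{\mathcal N'}$ that make $x$ flat thus have volume at most $2^{n/2}(6\pi c_1n/k)^{k/2}$. The conditional probability that $x$ is flat and $\vartheta_i\le B_2$ on $\mathcal N$ is at most $2^{n/2}(24B_2^2c_1/\kappa)^{k/2}$. Sum over the at most $2^n$ sets $\mathcal N$ and take $c_1$ small. ∎

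Call $x$ *irregular* if $\rho_x>0$, $|r_x|\le4R/\sqrt n$ and $|\Xi_x|>n^{1/8}$. Define
$$A_0=\big\{z:\ \tau\ge\kappa n,\ \rho>0,\ \|z\|\le2\sqrt n,\ |r|\le R/\sqrt n,\ |\Xi|\le n^{1/8}\big\}.$$
Let $A$ be the set of $z\in A_0$ for which the flat points and the irregular points in $[-2|t|,2|t|]$ each have Lebesgue measure at most $\rho/n^2$. Both sets depend on $(X_0,e)$.

For $z,z'\in A_0$, (9) gives $(\rho-\rho')^2\le8R\rho\rho'$. So if $A_0$ is non-empty and $\rho_0$ is the value of $\rho$ at one of its points, then
$$\rho_0/(10R)\le\rho\le10R\rho_0\quad\text{on }A_0.\tag{18}$$

**Lemma 5.5.** $P(\mathcal G_\kappa,\ z\notin A)\le C/n$.

*Proof.* By (12), (13) and the Gaussian tail of $\|z\|$, we have $P(\mathcal G_\kappa,\ z\notin A_0)\le C/n$.

On $A_0$ we have $2|t|\le20R^2\rho_0$. By (12) and Fubini's theorem, the irregular points in $[-20R^2\rho_0,20R^2\rho_0]$ have $P_z$-expected measure at most $C\rho_0\exp(-n^{1/8})$. By Markov's inequality and (18), the condition on irregular points fails on $A_0$ with probability at most $C/n$.

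Under 2(b), Lemma 5.4 handles the flat points directly. Under 2(a), we have $2|t|\le2R\delta$ on $A_0$. By Lemma 5.4, the flat points in $[-2R\delta,2R\delta]$ have measure at most $n^{-3}$ with probability at least $1-C/n$. It remains to show that
$$P(\tau\ge\kappa n,\ \rho<1/n)\le C/n.$$
By Lemma 5.1, $v_i$ is a non-decreasing Lipschitz function of $e_i$, with derivative $Q_{ii}$ almost everywhere. Hence $\int Q_{ii}1\{|v_i|<1/n\}\,de_i\le2/n$. Choose $B_3$ with $P(f(e_1)>B_3)\le\kappa/4$. Then
$$E\sum_iQ_{ii}\,1\{|v_i|<1/n,\ f(e_i)\le B_3\}\le2B_3.$$
Outside an event of probability $\exp(-cn)$, at most $\kappa n/2$ indices have $f(e_i)>B_3$. If also $\tau\ge\kappa n$ and $\rho<1/n$, the sum is at least $\kappa n/2$. Markov's inequality completes the proof. ∎

**Lemma 5.6.** *There is a constant $K$ with the following property. If $z\in A$, $|r|\ge n^{-3/4}$ at $z$, and $\|z'-z\|\le4L$, then $|t'-t|<KL\rho/n$.*

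*Proof.* Put $\ell=KL\rho/n$, where $K\ge1$ satisfies $c_1K^2/8>4K+72R^2$. For large $n$ we have $\ell\le|t|$. We first show that
$$M(t\pm\ell)-M(t)\ge c_1n\ell^2/4.\tag{19}$$
Suppose this fails at $t+\ell$; the other sign is treated in the same way. For $x\in[t,t+\ell]$, (8) and optimality of $h$ give
$$\|v_x-v\|^2\le2(M(x)-M(t))\le n\ell^2.$$
So $\rho/2\le\rho_x\le2\rho$ and $|r_x|\le4R/\sqrt n$. If $x$ is not irregular, then
$$\tau_x|x|\ge|z^Tv_x|-2n^{1/8}\rho\ge\tau|t|-2n\ell-3n^{1/8}\rho\ge\kappa n|t|/2,$$
where the last step uses $n|t|\ge n^{1/4}\rho$. Thus $\tau_x\ge\kappa n/4$. If $x$ is also not flat, (17) gives $M''(x)\ge c_1n$, apart from finitely many $x$. Since $M$ is convex and minimal at $t$,
$$M(t+\ell)-M(t)\ge\int_t^{t+\ell}(t+\ell-x)M''(x)\,dx\ge c_1n\Big(\frac{\ell^2}2-\frac{2\ell\rho}{n^2}\Big)\ge\frac{c_1n\ell^2}4.$$
This contradiction proves (19).

Now suppose $|t'-t|\ge\ell$. Choose $\tilde h$ on the segment from $h$ to $h'$ so that $\tilde t=a^T\tilde h$ satisfies $|\tilde t-t|=\ell$. By convexity, $F_{z'}(\tilde h)\le F_{z'}(h)$. Put $\tilde v=\psi(e-X\tilde h)$, $G=F_z(\tilde h)-F_z(h)$ and $d=4L$. Then $G\ge c_1n\ell^2/4$ by (19), and $G\ge\|\tilde v-v\|^2/2$ by (8). Also by (8),
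$$F_{z'}(\tilde h)\ge F_z(\tilde h)+\tilde t(z-z')^T\tilde v,\qquad F_{z'}(h)\le F_z(h)+t(z-z')^Tv+t^2d^2/2.$$
Subtracting, and using $|\tilde t|\le2|t|\le2R\rho/\sqrt n$,
$$\begin{aligned}0&\ge G-d\ell\rho-d|\tilde t|\sqrt{2G}-t^2d^2/2\\&\ge G/2-d\ell\rho-(\tilde t^{\,2}+t^2/2)d^2\ \ge\ \frac{L^2\rho^2}{n}\Big(\frac{c_1K^2}8-4K-72R^2\Big).\end{aligned}$$
This contradicts the choice of $K$. ∎

### 5.4. Proof of Theorem 2.1

By Lemma 5.5, it suffices to prove for each fixed $(X_0,e)$ that
$$P_z(T\in B,\ z\in A)\le P(N\in B)+C(\log n/n)^{1/6}.$$
We may assume $P_z(A)\ge2/n$. We shall find a bounded interval $J$ such that problem $J$ satisfies the hypotheses of Lemma 5.3, and such that the unconstrained $t$ is interior to $J$ on $A$, apart from a set of probability at most $1/n$. Where $t$ is interior to $J$, the two problems have the same $T$, so the bound follows.

*Case 1: $P_z(A\cap\{|r|\ge n^{-3/4}\})<1/n$.* Put
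$$A_1=A\cap\{|r|<n^{-3/4}\},\qquad J=\{x:|x|\le10R\rho_0n^{-3/4}\}.$$
Then $P_z(A_1)\ge1/n$, and $t$ is interior to $J$ on $A_1$. Let primes refer to problem $J$ at a point $z'$ with $D(z')\le\sqrt n$. Choose $z\in A_1$ within distance $2\sqrt n$ of $z'$. By (10), $\|v-v'\|\le Cn^{-1/8}\rho_0$. Hence $\rho'\ge\rho_0/(20R)$ and $|r'|\le Cn^{-3/4}$. So (15) holds with $c_0=1$ and $\nu=b=0$.

*Case 2: $P_z(A\cap\{|r|\ge n^{-3/4}\})\ge1/n$.* On this set, $(\rho/\rho_0,\sqrt n\,r,\zeta/\sqrt n)$ lies in a bounded box. Divide the box into $O(n^{3/2})$ cubes of side $n^{-1/2}$. The part $A_1$ of the set that is mapped to one of these cubes has $P_z(A_1)\ge n^{-3}$. Let $\rho_1,r_1,\zeta_1,t_1$ be the values at one point of $A_1$. On $A_1$,
$$|\rho-\rho_1|\le C\rho_1/\sqrt n,\qquad|r-r_1|\le1/n,\qquad|\zeta-\zeta_1|\le1,\qquad|t-t_1|\le C\rho_1/n.$$
Take $J=\{x:|x-t_1|\le K_1L\rho_1/n\}$ with $K_1$ a large constant. By Lemma 5.6, the unconstrained $t$ is interior to $J$ wherever $D<4L$. By (14), this has probability at least $1-1/n$.

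Again let primes refer to problem $J$ at a point $z'$, and write $D=D(z')$. Choose $z\in A_1$ with $\|z-z'\|\le D+1$. By (10),
$$\|v-v'\|\le C(D+L)\rho_1/\sqrt n.$$
For a small constant $c_0$ and $D\le c_0\sqrt n$, it follows that $\rho'\ge\rho_1/2$ and $\|\omega-\omega'\|\le C(D+L)/\sqrt n$. Since $t'\in J$ and $\|z\|\le2\sqrt n$, we get
$$|r'-r_1|\le C(D+L)/n,\qquad|\zeta'-\zeta_1|\le C(D+L).$$
In particular $|r'|\le C/\sqrt n$.

Put $\nu=-r_1\zeta_1$ and $b=\nu r_1$. On $A_1$ we have $|\zeta+\tau r|\le n^{1/8}<\tau|r|$, so $0<\nu\le2R$. The identity $\tau'r'^2=r'\Xi'-r'\zeta'$ gives
$$|\tau'r'^2-\nu|\le C(L+D+|\Xi'|)/\sqrt n.$$
Finally,
$$|\tau'r'^3-b|\le|r'|\,|\tau'r'^2-\nu|+\nu|r'-r_1|\le C(L+D+|\Xi'|)/n.$$
Thus (15) holds, and (5) is proved. Applying (5) to $(-\infty,x]$ and to $(x,\infty)$ gives (6). ∎

### 5.5. Proofs of Proposition 2.2 and Corollary 2.3

*Proof of Proposition 2.2.* Choose $B=B(f,m)$ with $P(|y_1|>B)\le2^{-11}$. With $N$ independent of $e_1$, define
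$$3\kappa=\min\big\{P(|e_1+\sigma N|<\delta):\ 0\le\sigma\le16(B+\delta)+m\big\}.$$
This is positive by continuity. Put $\Psi(s)=s\log(3p/s)$ and $\Psi(0)=0$. Call a support of size $s$ *small* if $\Psi(s)\le\varepsilon n$, where $\varepsilon\le\kappa$ is a small constant. There are at most $\exp(\varepsilon n)$ small supports, each of size at most $\varepsilon n$.

We use two standard bounds [15]. An $n\times s$ standard Gaussian matrix has norm at most $\sqrt n+\sqrt s+x$ with probability at least $1-\exp(-x^2/2)$. Over a class of sets of VC dimension $d$, empirical frequencies are uniformly within $C\sqrt{d/n}+x$ of their means with probability at least $1-\exp(-2nx^2)$.

Slabs in dimension $s+1$ have VC dimension $O(s+1)$. So if $\varepsilon$ is small enough, the following hold with probability at least $1-C\exp(-cn)$, for all $b$ with small support and $\sigma_b=\|\Sigma^{1/2}b\|$:

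- $\|Xb\|\le2\sigma_b\sqrt n$;
- at least $n/2$ indices have $|x_i^Tb|\ge\sigma_b/2$;
- $\#\{i:|y_i-x_i^Tb|<\delta\}\ge nP(|y_1-x_1^Tb|<\delta)-\kappa n$.

With probability of the same form, at most $2^{-10}n$ indices have $|y_i|>B$, and $\|X_{S'}\|^2\le C(n+\Psi(|S'|))$ for every set $S'$ of columns. We work on all these events.

First, $S$ is small when $K$ is large. This is clear if $p\le n/K$. Otherwise put $s=|S|$ and $l=\log(3+p/n)$. Optimality gives
$$\lambda^2s=\|X_S^Tv\|^2\le C\delta^2n(n+\Psi(s)).$$
Also $\Psi(s)\le sl+s\log(3n/s)\le sl+2n$. Hence $sl\le Cn/K$ for large $K$, and then $\Psi(s)\le\varepsilon n$.

Next let $w=X\hat\beta$. Optimality gives $v^Tw=\lambda\|\hat\beta\|_1\ge0$. If $|y_i|\le B$ and $|w_i|>B+\delta$, then $v_iw_i=-\delta|w_i|$. For the remaining indices, $v_iw_i\le\delta|w_i|$. These remaining indices therefore carry at least half of $\|w\|_1$, and
$$\tfrac14n\sigma_{\hat\beta}\le\|w\|_1\le2n(B+\delta)+2^{-4}\sqrt n\,\|w\|\le2n(B+\delta)+\tfrac18n\sigma_{\hat\beta}.$$
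So $\|\Sigma^{1/2}(\hat\beta-\beta)\|\le16(B+\delta)+m$. It follows that $|I|\ge2\kappa n$ and $\tau\ge|I|-|S|\ge\kappa n$.

Finally, if $\rho=0$ and $\tau\ge1$, then $y$ lies in the range of some $X_{S'}$ of rank less than $n$. This has probability zero. ∎

*Proof of Corollary 2.3.* The condition $0\in\partial V_n(\sqrt n\,h)$ is equivalent to $2X^Tv\in\lambda_n\partial\|\hat\beta\|_1$, which holds by (2). The function $V_n$ is strictly convex when $\tau>0$, which proves the first claim. For the second, scale $b$ so that $b^T\Sigma b=1$. Assumptions 1 and 2(a) hold with $a=\Sigma b$ and $z=Xb$, and $b^TW_n/\sqrt{b^T\Gamma_nb}=-T$ on $\mathcal G_\kappa$. Apply Theorem 2.1 and Proposition 2.2. ∎
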